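\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\yd}{y_\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf Tracking with unmatched uncertainties but without the highest output derivative: sharp transient bounds for static feedback of bounded variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lyapunov redesign compensates unmatched uncertainties of a flat system of order $n$ with one relay, provided that $n-1$ output derivatives are measured.
We determine what is lost with fewer derivatives.
We admit every bounded static feedback of time, the full state and $k$ output derivatives whose total variation along the input direction is at most $V$.
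For a reference with non-zero initial velocity and $k\le n-2$, arbitrarily small initial errors can grow to an output error of order $V^{-n}$.
A constant unmatched and a smooth matched uncertainty suffice to cause this.
If the input bound is large enough relative to the uncertainty and the reference, the order $V^{-n}$ is attained by a time-varying feedback that uses no derivative.
Thus the first $n-2$ derivatives change the worst-case transient error by at most a constant factor, whereas the last one removes it.
\end{abstract}

\section{Introduction}
An unmatched uncertainty that preserves the relative degree becomes matched when the output and its time-derivatives are used as coordinates.
This is exploited for sliding mode control in \cite{WPR}.
Tietze, Wulff and Reger \cite{TWR} carry the idea over to Lyapunov redesign in the model-following control (MFC) architecture.
Their controller switches on one surface, and one Lyapunov function certifies stability for all admissible uncertainties.
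It requires the state and all $n-1$ output derivatives.
They observe that their earlier state feedback designs do not apply to unmatched uncertainties, but give no lower bound for other designs.

Several related results are available.
A controller with memory can replace the derivatives by a differentiator \cite{Lev} or by delayed samples \cite{SF}.
Under sampling, sliding modes of order $n$ have an accuracy of order $n$ in the sampling period \cite{Lev}, and lower bounds for sampled-data controllers follow from indistinguishable disturbances, see e.g.\ \cite{ZAFH}.
Limitations of static feedback are known for linear plants with one relay \cite{JRA} and for uncertain discrete-time systems \cite{SHW}.
The closest obstruction is classical: a static feedback whose arguments are constant along the input direction cannot change the divergence of the closed loop.
None of these settles the present problem.
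Here the full state is measured continuously and exactly, and a single sliding surface contracts volume at an infinite rate.

We measure the complexity of a bounded static feedback by its total variation $V$ along the input direction.
For a relay law, $V$ is proportional to the number of switches along that direction.
The dependence on time and on the remaining coordinates is only required to be measurable.
For a reference with non-zero initial velocity and a sufficient input bound, we prove that the least worst-case output error from vanishing initial errors is
\[
E_k(V)\asymp V^{-n}\quad\text{for } k=0,\dots,n-2,\qquad E_{n-1}(V)=0
\]
for large $V$, where $k$ is the number of measured derivatives.
Consequently, no bounded law composed of finitely many relays, saturations, polynomials and exponentials achieves the uniform stability of \cite{TWR} with one derivative fewer, whatever time-varying gains it uses.
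The lower bound concerns transients, uniformly over the uncertainties.
It does not concern steady-state errors or controllers with memory.

The lower bound adapts the isoperimetric method for reachable sets in nearly incompressible flows \cite{CNS,BIN}.
The passage from constant controls to a bound on the variation also appears in \cite{Fish}.
In our setting the uncertainty takes the role of the control.
It acts in one direction only and has to be a smooth function of the state, while the flow is discontinuous.
The construction draws on periodic switching functions \cite{DODA}, on time variation as a substitute for measurements \cite{Cor}, and on Korobov's controllability function \cite{Kor}.
Its main step is a test of the output derivatives that has arbitrary precision but needs only four switches per period of the switching pattern.

Section~\ref{sec:problem} fixes the setting.
Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} gives the construction.
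They are combined in Section~\ref{sec:main}, which is followed by an example and the conclusion.

\section{Problem definition}\label{sec:problem}
After nominal feedback linearisation, the process of \cite{TWR} takes the form
\begin{align}\label{eq:plant}
\dot x=Ax+B\big(u+\phi_\mathrm{m}(x)\big)+\phi_\mathrm{u}(x),\qquad y=x_1,
\end{align}
with $x(t)\in\R^n$, $(A,B)$ in Brunovsk\'y form and $B^\top\phi_\mathrm{u}=0$.
Let $n\ge2$, and fix $L,W,U>0$ and $\rho\in[0,1)$.
The class $\mathcal D$ consists of the smooth uncertainties $\Delta=B\phi_\mathrm{m}+\phi_\mathrm{u}$ with $|\phi_\mathrm{m}|\le L$ and $\|\phi_\mathrm{u}\|\le W$ that satisfy the assumptions of \cite[Theorem~2]{TWR} with constant bounds.
That is, $y$ has relative degree $n$, the map $x\mapsto(y,\dots,y^{(n-1)})$ is a global diffeomorphism, and
\begin{align}\label{eq:io}
y^{(n)}=\Delta_1(x)+\big(1+\Delta_3(x)\big)u,\qquad |\Delta_1|\le L,\quad |\Delta_3|\le\rho .
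\end{align}
The reference $\yd\in C^n([0,\infty))$ and its first $n$ derivatives are bounded.
Put $Y=\sup|\yd^{(n)}|$ and
\[
e=y-\yd,\qquad \xi=(e,\dots,e^{(n-1)})^\top,\qquad \xi_\mathrm{d}=(\yd,\dots,\yd^{(n-1)})^\top .
\]

A static feedback with $k$ derivatives is a Borel function
\begin{align}\label{eq:feedback}
u=\kappa(t,x,y,\dots,y^{(k)}),\qquad |\kappa|\le U .
\end{align}
For a given $\Delta$ it is a function $u_\Delta(t,x)$.
We write $\kappa\in\mathcal F_k(V)$ if, for all $\Delta\in\mathcal D$ and all $t,x_1,\dots,x_{n-1}$, the function $x_n\mapsto u_\Delta(t,x)$ has total variation at most $V$ on the segment
\begin{align}\label{eq:segment}
|x_n-\yd^{(n-1)}(t)|\le 2W .
\end{align}
For example, $N$ switches between $-U$ and $U$ give $V=2UN$, and a Lipschitz constant $K$ in $x_n$ gives $V\le4WK$.

Solutions are understood in the sense of Filippov \cite{Fil}.
Each satisfies \eqref{eq:plant} with a measurable input $u(t)\in[-U,U]$, which agrees with the feedback wherever the latter is continuous in $x$.
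The quantities of interest are
\begin{align*}
E(\kappa)&=\lim_{r\downarrow0}\ \sup\big\{|e(t)|:\ t\ge0,\ \Delta\in\mathcal D,\ \|\xi(0)\|\le r\big\},\\
E_k(V)&=\inf\big\{E(\kappa):\ \kappa\in\mathcal F_k(V)\big\},
\end{align*}
where the supremum includes all solutions.
If $\xi=0$ is Lyapunov stable uniformly over $\mathcal D$, then $E(\kappa)=0$.
Lebesgue measure is denoted by $|\cdot|$, and $\partial_n$ stands for $\partial/\partial\xi_n$.

\section{Unmatched uncertainties without the highest derivative}\label{sec:lower}
In this section, we show that a feedback of bounded variation cannot provide strong damping for all values of an unknown offset at once.
We only use the uncertainties
\begin{align}\label{eq:family}
\phi_\mathrm{u}=\theta AB,\quad \phi_\mathrm{m}=\psi(x_1),\qquad |\theta|\le W,\quad \psi\in C^\infty(\R),\quad |\psi|\le L .
\end{align}
Here $y^{(i)}=x_{i+1}$ for $i\le n-2$, $y^{(n-1)}=x_n+\theta$ and $y^{(n)}=u+\psi(y)$.
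Hence they belong to $\mathcal D$.

\subsection{Volume estimates for discontinuous feedback}
Let $\Omega=(a,T)\times\R^n$.
Let $g:\Omega\to\R$ be bounded and measurable, and suppose that its distributional derivative $\partial_n g$ is a finite measure.
Write $\nu=|\partial_n g|$ for the total variation measure.
We regard the solutions of $\dot\xi=A\xi+Bg(t,\xi)$ as curves in $\Omega$ with velocity $Z=(1,A\xi+Bg)$.
For compact $K\subset\Omega\cap\{t<T-s\}$ and $\sigma\in[0,s]$, let $K_\sigma$ be the compact set of points reached from $K$ after time $\sigma$.

\begin{lem}\label{lem:liouville}
a) If an open set $O\subset\Omega$ contains $K_\sigma$ for all $\sigma\in[0,s]$, then $|K_s|\ge|K|-s\,\nu(O)$.

b) If $\mathcal R\subset\Omega$ is a bounded Borel set that no solution leaves before time $T$, then $\operatorname{div}(1_{\mathcal R}Z)+\nu\ge0$ in the sense of distributions on $\Omega$.
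\end{lem}
\begin{proof}
Mollify $g$ in $\xi$ at scale $1/j$.
Denote the resulting function, field and image sets by $g_j$, $Z_j$ and $K^j_\sigma$.
Then $g_j\to g$ almost everywhere, and $|\partial_n g_j|$ is bounded by the mollification of $\nu$.
Uniform limits of solutions of the mollified equations are Filippov solutions \cite[\S7]{Fil}.
By the Arzel\`a--Ascoli theorem, $K^j_\sigma$ therefore lies in any given neighbourhood of $K_\sigma$ for large $j$.
The same holds for the unions over $\sigma\in[0,s]$.
Since $\operatorname{tr}A=0$, Liouville's formula on each time slice of $K$ gives, for smooth $\varphi$,
\begin{align}\label{eq:liouville}
\int_{K^j_s}\varphi-\int_K\varphi=\int_0^s\!\!\int_{K^j_\sigma}\big(Z_j\cdot\nabla\varphi+\varphi\,\partial_n g_j\big)\,d\sigma .
\end{align}
Taking $\varphi=1$ and $j\to\infty$ proves a).
It also shows $|K^j_\sigma|\ge|K|-\sigma\nu(\Omega)$.

For b), let $0\le\varphi\in C_c^\infty(\Omega)$.
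For small $s$, choose a compact $K\subset\mathcal R\cap\{t<T-s\}$ with $|\mathcal R\setminus K|=O(s)$ and $\int_{\mathcal R\setminus K}\varphi\le s^2$.
As $K_\sigma\subset\mathcal R$, we have $|K^j_\sigma\setminus\mathcal R|\to0$.
Thus $\limsup_j|K^j_\sigma\,\triangle\,\mathcal R|=O(s)$ uniformly in $\sigma\le s$, and \eqref{eq:liouville} yields
\[
s^2\ge s\int_{\mathcal R}Z\cdot\nabla\varphi-s\int\varphi\,d\nu-O(s^2).
\]
Divide by $s$ and let $s\to0$.
\end{proof}

\subsection{Growth of the tracking error}
We use the slicing theorem \cite[Section~3.11]{AFP}: the total variation of $\partial_n g$ is the integral, over $(t,\xi_1,\dots,\xi_{n-1})$, of the essential variation of $g$ in $\xi_n$.

\begin{thm}\label{thm:lower}
Let $L,W,U>0$ be arbitrary and $\dot y_\mathrm{d}(0)\ne0$.
There is $c>0$, depending only on $n,L,W,U$ and $\yd$, with the following property.
For all $V\ge0$, $\kappa\in\mathcal F_{n-2}(V)$ and $r>0$, there are an uncertainty \eqref{eq:family} and a solution with $\|\xi(0)\|\le r$ such that
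\[
|e(t)|\ge c\,(1+V)^{-n}\qquad\text{for some } t\le(1+V)^{-1}.
\]
\end{thm}
\begin{proof}
We select an offset $\theta$ for which the closed loop is nearly incompressible.
We then show that the set reachable by varying $\psi$ fills a fixed fraction of an expanding box.

By symmetry assume $\dot y_\mathrm{d}(0)>0$.
Put
\[
G=U+Y+L,\qquad Q=\tfrac12n(n+1),\qquad T=\frac{c_0}{1+V},
\]
where $c_0\in(0,1]$ will depend only on $n,L,W,U,\yd$.
The boxes
\[
\Pi_t=\{\xi:\ |\xi_i|\le G\,t^{n+1-i},\ i=1,\dots,n\}
\]
have volume $(2G)^nt^Q$.
Choose $a\in(0,T)$ such that $\Pi_a$ lies in the ball of radius $r$, and relabel time so that the initial instant is $t=a$.

For \eqref{eq:family}, the function $u_\Delta$ equals $u_0$, whatever $\theta$ and $\psi$ are.
The closed loop is
\begin{align}\label{eq:loop}
\dot\xi=A\xi+B\big(g_\theta(t,\xi)+\psi(y)\big),\qquad y=\yd(t)+\xi_1,
\end{align}
with $g_\theta(t,\xi)=u_0(t,\xi_\mathrm{d}(t)+\xi-\theta B)-\yd^{(n)}(t)$.
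Since $|\dot\xi_n|\le G$, solutions starting in $\Pi_a$ satisfy $\xi(t)\in\Pi_t$.
Take $c_0$ so small that $2GT\le W$ and that $\dot y\ge v$ along these solutions up to time $T$, for some $v>0$.

\medskip\noindent i) \emph{Choice of the offset.}
We modify $g_\theta$ outside $2\Pi_t$.
Clip its argument $\xi_n$ to $[-2Gt,2Gt]$, and set $g_\theta=0$ if $(\xi_1,\dots,\xi_{n-1})$ is outside the projection of $2\Pi_t$.
The solutions starting in $\Pi_a$ are unaffected.

For fixed $t,\xi_1,\dots,\xi_{n-1}$, the variation of $g_\theta$ in $\xi_n$ is at most that of $u_0$ on a subsegment of \eqref{eq:segment}.
This subsegment has length $4Gt$ and is translated by $-\theta$.
The integral of the variation over $\theta\in[-W,W]$ is therefore at most $4GtV$.
With $\nu_\theta=|\partial_n g_\theta|$ we obtain
\[
\int_{-W}^{W}\!\int_\Omega t^{-Q}\,d\nu_\theta\,d\theta\le V\int_a^Tt^{-Q}\,|2\Pi_t|\,dt\le(4G)^nc_0 .
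\]
Fix $\theta$ such that $g=g_\theta$ and $\nu=\nu_\theta$ satisfy
\begin{align}\label{eq:good}
\int_\Omega t^{-Q}\,d\nu\le\frac{(4G)^nc_0}{2W}.
\end{align}
As $\psi(y)$ does not depend on $\xi_n$, Lemma~\ref{lem:liouville} applies to \eqref{eq:loop} with this $\nu$ for every $\psi$.

\medskip\noindent ii) \emph{The reachable set.}
For each pair of rationals $b<b'$ fix a smooth $\chi:\R\to[0,1]$ that is $0$ left of $b$ and $1$ right of $b'$.
We call $(1-\chi)\psi\pm\chi L$ the splice of $\psi$ to $\pm L$.
Let $\Psi$ be the countable set generated from the constants $\pm L$ by splicing.
Let $\mathcal R^\pm$ be the set of $(t,\xi)\in\Omega$ that are reached from $\{a\}\times\Pi_a$ with some $\psi\in\Psi$ that equals $\pm L$ on $[\yd(t)+\xi_1,\infty)$.
Both sets are bounded and $\sigma$-compact.
Since $y$ increases, $\mathcal R^\pm$ is forward invariant for \eqref{eq:loop} with $\psi\equiv\pm L$.

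We claim that $\mathcal R^+$ and $\mathcal R^-$ differ by a null set.
Suppose that $|\mathcal R^-\setminus\mathcal R^+|>0$; the other case is symmetric.
Then there is a compact $K\subset\mathcal R^-\setminus\mathcal R^+$ of positive measure whose points are all reached with the same $\psi\in\Psi$.
By Lebesgue's differentiation theorem, $K$ has a density point such that the balls $\mathbb B_\delta$ around it satisfy $\nu(\mathbb B_\delta)=O(\delta^{n+1})$.

Let $y_0$ be the value of $y$ at this point, so that $|y-y_0|\le C\delta$ on $\mathbb B_\delta$.
Splice $\psi$ to $L$ within $(y_0+C\delta,y_0+2C\delta)$.
Since $y$ increases, the points of $K\cap\mathbb B_\delta$ are still reached with the new function.
After the further time $3C\delta/v$, all solutions from these points are in $\mathcal R^+$.
Meanwhile they stay in $\mathbb B_{C'\delta}$, with $C'$ independent of $\delta$.
Lemma~\ref{lem:liouville}a) gives
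\[
|\mathcal R^+\cap\mathbb B_{C'\delta}|\ge|K\cap\mathbb B_\delta|-O(\delta^{n+2}).
\]
The right-hand side is of order $\delta^{n+1}$.
The left-hand side is $o(\delta^{n+1})$, because $\mathcal R^+$ is disjoint from $K$.
This contradiction proves the claim.

\medskip\noindent iii) \emph{Volume growth bounds the perimeter.}
Let $f=1_{\mathcal R^+}$, $M(t)=\int f(t,\xi)\,d\xi$ and $\mathcal Y=\partial_t+(A\xi)\cdot\nabla_\xi$.
By ii) and Lemma~\ref{lem:liouville}b), both distributions
\[
\mu_\pm=\mathcal Yf+\partial_n(gf)\pm L\,\partial_nf+\nu
\]
are non-negative, hence measures.
Call a time regular if it is a Lebesgue point of $t\mapsto f(t,\cdot)\in L^1(\R^n)$.
Almost all times are regular.
For regular $s<t$ put $\Sigma=(s,t)\times\R^n$.
Testing with functions of time that increase to $1_{(s,t)}$ gives
\[
\mu_+(\Sigma)=\mu_-(\Sigma)=M(t)-M(s)+\nu(\Sigma)=:\bar\mu .
\]
We have $2L\,\partial_nf=\mu_+-\mu_-$.
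The product rule on lines gives $|\partial_n(gf)|(\Sigma)\le G|\partial_nf|(\Sigma)+\nu(\Sigma)$.
Therefore
\begin{align}\label{eq:perimeter}
|\partial_nf|(\Sigma)\le\bar\mu/L,\qquad |\mathcal Yf|(\Sigma)\le(1+G/L)\,\bar\mu+2\nu(\Sigma).
\end{align}

\medskip\noindent iv) \emph{A small set must grow.}
Let $\dot\gamma=A\gamma+Bb$ with $\gamma(s)=0$, where $b$ is a smooth function of time and $|b|\le G$.
The map $(\sigma,\xi)\mapsto(\sigma,\mathrm e^{A(\sigma-s)}\xi+\gamma(\sigma))$ preserves volume and carries $\partial_\sigma$ to $\mathcal Y+b\,\partial_n$.
Hence
\[
\big\|f\big(t,\mathrm e^{A(t-s)}\cdot{}+\gamma(t)\big)-f(s,\cdot)\big\|_{L^1}\le|\mathcal Yf|(\Sigma)+\sup|b|\;|\partial_nf|(\Sigma).
\]
Compare this with the case $b=0$ and use \eqref{eq:perimeter}.
With $\Lambda=2+3G/L\ge5$ we obtain
\begin{align}\label{eq:shift}
\|f(t,\cdot+\gamma(t))-f(t,\cdot)\|_{L^1}\le\Lambda\bar\mu+4\nu(\Sigma).
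\end{align}
By controllability and scaling, the endpoints $\gamma(t)$ form a convex set of volume $2c_1(t-s)^Q$, where $c_1>0$ depends only on $n$ and $G$.
Moreover, $\iint f(t,\xi+\gamma)f(t,\xi)\,d\xi\,d\gamma=M(t)^2$.
If $M(t)<c_1(t-s)^Q$, the inner integral is thus at most $M(t)/2$ for some endpoint.
For this endpoint the left-hand side of \eqref{eq:shift} is at least $M(t)$.
Rearranging shows that
\begin{align}\label{eq:alternative}
M(t)\ge c_1(t-s)^Q\quad\text{or}\quad(1-1/\Lambda)\,M(t)\ge M(s)-2\nu(\Sigma).
\end{align}

\medskip\noindent v) \emph{Iteration over scales.}
Define $\lambda>1$ by $\lambda^{-Q}=1-1/\Lambda$, so that $\lambda^Q\le5/4$.
For $t_0$ close to $a$, backward solutions with $\psi\equiv L$ from $\{t_0\}\times\frac12\Pi_a$ end in $\{a\}\times\Pi_a$.
Hence $M(t_0)\ge G^na^Q\ge\frac12G^nt_0^Q$.
Choose such a $t_0$ for which all $t_j=\lambda^jt_0<T$ are regular, and put
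\[
m_j=M(t_j)/t_j^Q,\qquad c_2=\min\{G^n/2,\ c_1(1-1/\lambda)^Q\}.
\]
Then $m_0\ge c_2$, and \eqref{eq:alternative} gives
\[
m_{j+1}\ge c_2\quad\text{or}\quad m_{j+1}\ge m_j-3\int_{(t_j,t_{j+1})\times\R^n}t^{-Q}\,d\nu .
\]
The constant $c_2$ does not depend on $c_0$.
By \eqref{eq:good}, a sufficiently small $c_0$ thus ensures $m_j\ge c_2/2$ for all $j$.

The last $t_j$ is at least $T/\lambda$.
At that time $\mathcal R^+$ fills at least the fraction $c_3=c_2/(2(2G)^n)$ of $\Pi_{t_j}$.
It therefore contains a point with $|\xi_1|\ge\frac12c_3G\,(T/\lambda)^n$.
By the definition of $\mathcal R^+$, this point is reached with a smooth $\psi$.
\end{proof}

The feedback in Theorem~\ref{thm:lower} may be tailored to the reference and to $r$.
The uncertainty depends on $\kappa$ and $r$, and no bound is imposed on the derivatives of $\psi$, in accordance with the hypotheses of \cite{TWR}.

\section{State feedback with finitely many switches}\label{sec:upper}
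In this section, we attain the order $V^{-n}$ with a feedback of $t$, $e$ and $x_n$ alone.
The position of $x_n$ within a thin layer records whether the samples of $e$ seen so far agree with a guess.
This is the familiar evaluation of a disjunction of conjunctions with three memory states.

\subsection{Testing the derivatives}
Given $0<\varepsilon'\le\varepsilon$, divide the time axis into \emph{blocks} of length $(n+2)\varepsilon$, numbered $j=0,1,\dots$.
Block $j$ contains the \emph{slots} $[t_{j,i},t_{j,i}+\varepsilon']$, where
\[
t_{j,i}=\big((n+2)j+1+i\big)\varepsilon,\qquad i=0,\dots,n-1 .
\]
Given open sets $O_{j,i}\subset\R$, block $j$ \emph{accepts} a signal $e$ if, for every $i$, we have $e(t)\in O_{j,i}$ throughout slot $i$.
It \emph{rejects} $e$ if, for some $i$, we have $e(t)\notin\overline{O_{j,i}}$ throughout slot $i$.

\begin{lem}\label{lem:test}
Let $S_+,S_-\subset[-R,R]^n$ be disjoint compact sets and $T_1>0$.
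There are $\varepsilon,\varepsilon'$ and $O_{j,i}$ with $(n+2)\varepsilon\le T_1$ such that the following holds for every signal $e$ whose derivative $e^{(n-1)}$ is $R$-Lipschitz on an interval $I$.

a) If $\xi\in S_-$ on $I$, every subinterval of length $T_1$ contains an accepting block.

b) If $\xi\in S_+$ on $I$, every block contained in $I$ rejects.
\end{lem}
\begin{proof}
Let $\T=\R/\mathbb Z$, with the maximum distance $\|\cdot\|$ on its powers.
Write $[\xi]=\xi/(4R)\bmod1\in\T^n$.
This map is injective on $[-R,R]^n$, so $[S_+]$ and $[S_-]$ have distance at least some $d\in(0,1]$.
Put $\delta=2^{-n-4}d$.

\medskip\noindent i) \emph{Guesses.}
Choose $\beta\in\R^{n\times n}$ whose entries, together with $1$, are rationally independent.
By Weyl's theorem \cite{Wey}, a real polynomial of positive degree with irrational leading coefficient is equidistributed modulo $1$ along the non-negative integers.
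Apply this to every non-trivial character of $\T^{n\times n}$.
It follows that $j^n\beta-p(j)$ is dense in $\T^{n\times n}$ for every matrix polynomial $p$ of degree less than $n$.
The coefficients of $p$ matter only modulo $1$, so they range over a compact set.
Hence there is $J$ such that every such $p$ satisfies $\|j^n\beta-p(j)\|<\delta$ for some $j\in\{0,\dots,J-1\}$.
Put $\Gamma_j=j^n\beta\bmod1$ for these $j$, and extend $\Gamma_j$ with period $J$.
Choose $\varepsilon\le1$ and $\varepsilon'$ with
\[
\big((n+2)J\big)^n\varepsilon<\delta,\qquad 2(n+2)J\varepsilon\le T_1,\qquad \varepsilon'=\delta\varepsilon^n .
\]

\noindent ii) \emph{Samples.}
Define $\pi:\R\to\T^n$ by $\pi(z)=\big(z/(4R\varepsilon^l)\bmod1\big)_{l=0}^{n-1}$.
Let $X_j\in\T^{n\times n}$ have the rows $\pi(e(t_{j,i}))$.
The map $D:\T^{n\times n}\to\T^n$ given by
\[
(DX)_l=\sum_{i=0}^l(-1)^{l-i}\binom li X_{i,l},\qquad l=0,\dots,n-1,
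\]
is well defined and $2^n$-Lipschitz.
Call block $j$ \emph{enabled} if $D\Gamma_j$ has distance less than $d/2$ from $[S_-]$.
With $\Gamma_{j,i}$ denoting row $i$ of $\Gamma_j$, set
\[
O_{j,i}=\{z\in\R:\ \|\pi(z)-\Gamma_{j,i}\|<4\delta\}
\]
for enabled blocks, and $O_{j,i}=\emptyset$ for the others.

\medskip\noindent iii) \emph{Verification.}
In both cases, $e,\dots,e^{(n)}$ are bounded by $R$ on $I$.
Thus $\pi(e(t))$ moves by less than $\delta$ during a slot.
The mean value theorem for finite differences gives $\|DX_j-[\xi(t_{j,0})]\|\le n\varepsilon<\delta$ for blocks in $I$.
Since $(6\cdot2^n+1)\delta<d/2$,
\begin{align}\label{eq:match}
\|X_j-\Gamma_j\|<6\delta\quad\Longrightarrow\quad\|D\Gamma_j-[\xi(t_{j,0})]\|<d/2 .
\end{align}

In case b), a block that is not enabled rejects trivially.
An enabled block has $\|X_j-\Gamma_j\|\ge6\delta$ by \eqref{eq:match}.
Then $\|\pi(e(t))-\Gamma_{j,i}\|>5\delta$ throughout some slot $i$, and the block rejects.

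In case a), a subinterval of length $T_1$ contains a full period of $J$ blocks, starting at a multiple of $J$.
On this period $e$ differs from its Taylor polynomial of degree $n-1$ by at most $R((n+2)J\varepsilon)^n$.
Hence $X_j$ is within $\delta$ of a polynomial in $j$ of degree less than $n$.
By i), one of these blocks has $\|X_j-\Gamma_j\|<2\delta$.
It is enabled by \eqref{eq:match}, and it accepts.
\end{proof}

\subsection{Control design}
From now on assume
\begin{align}\label{eq:authority}
(1-\rho)\,U\ge20L+Y .
\end{align}
Fix $\ell>0$ and disjoint compact sets $S_\pm\subset\R^n$.
Apply Lemma~\ref{lem:test} with $T_1=L\ell/(8U^2)$ and with $R\ge L+Y+2U$ so large that $S_\pm\subset[-R,R]^n$.
Put
\[
\zeta=x_n-(U-2L)\,t,\qquad \eta=\tfrac14\min\{\ell,\ L\varepsilon'\}.
\]
We call the intervals $[0,3\eta]+\ell\mathbb Z$ of the $\zeta$-axis \emph{locks}.
Let $u=-U$ for $\zeta\bmod\ell\in[3\eta,\ell)$.
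In the three layers of a lock, $u$ is given by the following table.
\begin{center}
\begin{tabular}{l|ccc}
$\zeta\bmod\ell$ & $[0,\eta)$ & $[\eta,2\eta)$ & $[2\eta,3\eta)$\\ \hline
first $\varepsilon$ time units of a block & $+U$ & $-U$ & $-U$\\
slot $i$ of block $j$, if $e\notin O_{j,i}$ & $+U$ & $+U$ & $+U$\\
last $\varepsilon$ time units of a block & $-U$ & $-U$ & $+U$\\
otherwise & $+U$ & $-U$ & $+U$
\end{tabular}
\end{center}
This is a static feedback $u=\kappa(t,e,x_n)$.
It is $\ell$-periodic in $x_n$, with at most four switches per period.

\begin{lem}\label{lem:lock}
Let $\Delta\in\mathcal D$.
If a solution of the closed loop satisfies $\xi\in S_\pm$ on a bounded interval $I$, then
\[
\int_I|u(t)\mp U|\,dt\le3L|I|+2\ell .
\]
\end{lem}
\begin{proof}
We have $\dot\zeta=u-U+2L+\phi_\mathrm{m}$, so $|\dot\zeta|\le2U$.
Where the feedback is locally $+U$ we have $\dot\zeta\ge L$, and where it is locally $-U$ we have $\dot\zeta\le-L$.
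Note that $L\varepsilon\ge L\varepsilon'>3\eta$.
By periodicity it suffices to describe the lock $[0,3\eta]$.

\medskip\noindent i) $\xi\in S_+$.
Suppose that $\zeta>0$ at the start of a block contained in $I$.
The bottom layer keeps $\zeta>0$ until all slots are over.
In a rejecting slot all three layers push upwards, so $\zeta\ge3\eta$ at its end.
The top layer maintains this until the block ends.

Thus no lock is crossed downwards during the complete blocks in $I$, and $\zeta$ falls by at most $\ell$ over all of them together.
The at most two incomplete blocks account for at most $4UT_1\le\ell$.
Integrating $U-u\le3L-\dot\zeta$ proves the claim.

\medskip\noindent ii) $\xi\in S_-$.
Between the locks $\zeta$ decreases, so each of the conditions $\zeta\le3\eta$ and $\zeta<0$ persists once it holds.
Suppose that $\zeta\le3\eta$ at the start of an accepting block.
After the first $\varepsilon$ time units we have $\zeta\le\eta$.
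The middle layer maintains this, since the block accepts and the sets $O_{j,i}$ are open.
The last $\varepsilon$ time units then lead to $\zeta<0$.

By Lemma~\ref{lem:test}a), the solution thus spends at most the time $T_1$ in any one lock during $I$.
It meets at most $2U|I|/\ell+2$ locks, and $u=-U$ outside them.
Hence $\int_I(u+U)\,dt\le2UT_1(2U|I|/\ell+2)\le L|I|+\ell$.
\end{proof}

\subsection{Transient bound and practical tracking}
Let $\|\xi\|_\mathrm{h}=\max_i|\xi_i|^{1/(n+1-i)}$, so that $|e|\le\|\xi\|_\mathrm{h}^n$.

\begin{thm}\label{thm:upper}
Assume \eqref{eq:authority}.
There is $C$, depending only on $n,L,U$ and $Y$, with the following property.
For all $\ell,R_0>0$, the sets $S_\pm$ can be chosen such that, for every $\Delta\in\mathcal D$ and $t_0\ge0$, every solution with $\|\xi(t_0)\|_\mathrm{h}\le R_0$ satisfies
\[
\|\xi(t)\|_\mathrm{h}\le C\max\big\{\ell,\ C\|\xi(t_0)\|_\mathrm{h}-(t-t_0)\big\},\qquad t\ge t_0 .
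\]
\end{thm}
\begin{proof}
We apply Lyapunov redesign to a homogeneous Lyapunov function.

\medskip\noindent i) \emph{Lyapunov function.}
Following \cite{Kor}, let $H=\operatorname{diag}(n,\dots,1)$, $b(s)=\mathrm e^{-As}B$ and $P^{-1}=\int_0^\infty\mathrm e^{-s}bb^\top ds$.
Using $Ab=-b'$ and $Hb=sb'+b$, integration by parts gives
\begin{align*}
AP^{-1}+P^{-1}A^\top&=BB^\top-P^{-1},\\
HP^{-1}+P^{-1}H&=\textstyle\int_0^\infty(1+s)\,\mathrm e^{-s}bb^\top ds>0 .
\end{align*}
For $\xi\ne0$ there is thus a unique $\Theta(\xi)>0$ for which $z=\Theta^{-H}\xi$ satisfies $z^\top Pz=1$.
Put $\Theta(0)=0$.
The function $\Theta$ is smooth away from $0$ and satisfies $\Theta(s^H\xi)=s\Theta(\xi)$, so it is equivalent to $\|\cdot\|_\mathrm{h}$.
Implicit differentiation gives
\[
\nabla\Theta\cdot A\xi=\frac{(B^\top Pz)^2-1}{z^\top(HP+PH)z},\qquad
w:=\partial_n\Theta=\frac{2B^\top Pz}{z^\top(HP+PH)z}.
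\]
Hence $\nabla\Theta\cdot A\xi\le-\alpha+K|w|$ for some $\alpha,K>0$.
Replacing $\Theta(\xi)$ by $\Theta(K\xi/L)$, we may assume $K=L$.

By homogeneity, $w_0=\sup|w|$ is finite.
Since $|\dot\xi_n|\le L+Y+2U$, homogeneity also gives $C_1$ such that $|\dot\Theta|\le C_1$ and $|\dot w|\le C_1/\Theta$ along solutions wherever $\xi\ne0$.
There, \eqref{eq:io} and \eqref{eq:authority} yield
\begin{align}\label{eq:decay}
\dot\Theta\le-\alpha+|w|\,\big(2\,|u+U\sgn w|-18L\big).
\end{align}

\noindent ii) \emph{Decrease over one step.}
Let $R_1$ bound $\Theta$ on $\{\|\xi\|_\mathrm{h}\le R_0\}$, and put
\begin{gather*}
\omega=\frac{\alpha}{24U},\qquad h=\frac{12w_0\ell}{\alpha},\qquad \varrho=\frac{C_1h}{\omega},\\
S_\pm=\{\xi:\ \varrho\le\Theta(\xi)\le R_1+\varrho+3C_1h,\ \mp w(\xi)\ge\omega\}.
\end{gather*}
Suppose that $\varrho+C_1h\le\Theta(\xi(s))\le R_1+\varrho+2C_1h$, and let $\bar w=|w(\xi(s))|$.
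On $[s,s+h]$ we have $\Theta\ge\varrho$, so $w$ changes by at most $\omega$.

If $\bar w\le2\omega$, then \eqref{eq:decay} gives $\dot\Theta\le-\alpha+12\omega U=-\alpha/2$ on this interval.
Otherwise $\xi$ stays in one of the sets $S_\pm$, and $\bar w/2\le|w|\le3\bar w/2$.
By \eqref{eq:decay} and Lemma~\ref{lem:lock}, the increment of $\Theta$ is then at most
\[
-\alpha h+3\bar w\,(3Lh+2\ell)-9L\bar wh\le-\alpha h+6w_0\ell=-\alpha h/2 .
\]

\noindent iii) \emph{Induction.}
If $\Theta(\xi(s))<\varrho+C_1h$, then $\Theta(\xi(s+h))<\varrho+2C_1h$.
Together with ii), this gives
\[
\Theta(\xi(t_0+jh))\le\max\{\Theta(\xi(t_0))-j\alpha h/2,\ \varrho+2C_1h\},\qquad j=0,1,\dots
\]
Between these instants $\Theta$ grows by at most $C_1h$.
The claim follows, since $h$ and $\varrho$ are constant multiples of $\ell$.
\end{proof}

Neither the amplitude nor the number of switches along $x_n$ depends on $R_0$.
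A larger set of initial errors only makes the feedback finer in $t$ and $e$ and the locks thinner.
The design assumes exact measurements and is not intended for implementation.

\section{Main result}\label{sec:main}
\subsection{The value of each derivative}
\begin{thm}\label{thm:main}
Assume $\dot y_\mathrm{d}(0)\ne0$ and \eqref{eq:authority}.
There are $c,C>0$, depending only on $n,L,W,U$ and $\yd$, such that for all $V\ge16U$
\[
c\,V^{-n}\le E_{n-2}(V)\le\dots\le E_0(V)\le C\,V^{-n},\qquad E_{n-1}(V)=0 .
\]
\end{thm}
\begin{proof}
The first inequality follows from Theorem~\ref{thm:lower}, and the classes $\mathcal F_k(V)$ increase with $k$.

For the last inequality use Theorem~\ref{thm:upper} with $\ell=64UW/V$ and $R_0=1$.
The variation of the feedback on \eqref{eq:segment} is at most $8U(4W/\ell+1)\le V$.
For $\|\xi(0)\|_\mathrm{h}\le\min\{1,\ell/C\}$ we obtain $|e(t)|\le(C\ell)^n$ for all $t\ge0$.

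The case $k=n-1$ is the redesign of \cite{TWR} with constant amplitude.
Let $A-B\tilde k^\top$ be Hurwitz, and let $\tilde P>0$ solve its Lyapunov equation with right-hand side $-I$.
Take $u=-U\sgn(B^\top\tilde P\xi)$.
By \eqref{eq:io} and \eqref{eq:authority}, $\frac{d}{dt}\xi^\top\tilde P\xi\le-\xi^\top\xi$ wherever $|\tilde k^\top\xi|\le L$.
Hence $E(\kappa)=0$.
Along \eqref{eq:segment}, the errors $\xi_1,\dots,\xi_{n-1}$ are constant and $\partial\xi_n/\partial x_n=1+\Delta_3>0$.
As $B^\top\tilde PB>0$, the feedback is monotone there, and its variation is at most $2U$.
\end{proof}

For relay laws, Theorem~\ref{thm:main} and its proof show that, without $y^{(n-1)}$, a transient error of size $\epsilon$ costs of the order of $\epsilon^{-1/n}$ switches along the input direction.
With $y^{(n-1)}$, one switch gives $\epsilon=0$.

\subsection{Special case: control laws in closed form}
Call a function \emph{tame} if it is definable in the real field with exponentiation.
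This includes all finite compositions of arithmetic operations, real powers, $\exp$, $\log$, $\sgn$, $\min$ and $\max$.

\begin{cor}\label{cor:tame}
Let $\dot y_\mathrm{d}(0)\ne0$ and $\kappa=F(p(t),x,y,\dots,y^{(n-2)})$, where $F$ is bounded and tame and $p$ is any Borel function with values in some $\R^m$.
Then $E(\kappa)>0$.
In particular, the zero tracking error is not Lyapunov stable uniformly over $\mathcal D$.
\end{cor}
\begin{proof}
Let $|F|\le U$.
The structure is o-minimal \cite{Wil}.
Hence the number of connected components of $\{x_n:F>l\}$ has a bound $N$ that is independent of $l$ and of the other arguments of $F$ \cite[Chapter~3]{Dri}.
These other arguments are constant along \eqref{eq:segment}.
Integrating over $l\in[-U,U]$ shows that $\kappa\in\mathcal F_{n-2}(4UN)$, and Theorem~\ref{thm:lower} applies.
\end{proof}

The model control loop of the MFC receives no signal from the process.
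If it is initialised independently of the process, its state is a known function of time and can be included in $p$.
Corollary~\ref{cor:tame} therefore holds for any such model loop combined with a bounded, static and tame process controller.

\section{Illustrative example}
Let $n=2$, $\yd(t)=\sin t$ and $U>L+1$.
Consider the process
\[
\dot x_1=x_2+\theta,\qquad \dot x_2=u+\psi(x_1)
\]
with the feedback $u=-U\sgn(x_2-\dot y_\mathrm{d}+\lambda e)$, where $\lambda>0$.
On the switching surface we have $\dot e=\theta-\lambda e$, and the surface is attractive near $(e,\dot e)=(\theta/\lambda,0)$.
This point is thus locally asymptotically stable.
Its error is at most $W/\lambda$, which suggests that a large gain $\lambda$ makes $\dot y$ dispensable.

However, the variation is at most $2U$ for every $\lambda$.
By Theorem~\ref{thm:lower}, there are admissible $\theta,\psi$ and arbitrarily small initial errors for which $|e|$ reaches $c(1+2U)^{-2}$.
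This level is the same for every gain, constant or time-varying.
The local analysis misses it because the zero error lies on the switching surface only if $\theta=0$.

\section{Conclusion}
For bounded static feedback of bounded variation and a moving reference, uniform stability requires all $n-1$ output derivatives used in \cite{TWR}.
Without the last one, and under the input bound \eqref{eq:authority}, the optimal transient error has the exact order $V^{-n}$, however many of the lower derivatives are measured.
The optimal constants remain open, as does the optimal order for time-invariant laws.

\end{document}
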